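# Almost linear time auxiliary space solvers on surfaces with one degenerate triangle per vertex

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized solver for the linear finite element discretization of the Laplace–Beltrami equation that requires neither shape regularity nor the maximum angle condition. The discrete surface is a bi-Lipschitz image of a fixed closed polyhedral surface. Its triangulation has $N$ vertices, bounded density, and element areas at least $N^{-O(1)}$. It may be graded and unstructured. If no two degenerate triangles have their largest angle at the same vertex, the system is solved to relative energy error $\varepsilon$ in $N^{1+o(1)}\log(1/\varepsilon)$ arithmetic operations. Half of all triangles may be degenerate in this way, and the stiffness matrix may be far from every diagonally dominant matrix. Without the condition on the largest angles, the bound is multiplied by the square root of a mean aspect ratio that ignores one triangle at each vertex. The proof uses an auxiliary space whose transfer operator is controlled only in the Frobenius norm. For the equation without a reaction term, the result extends to the Crouzeix–Raviart element.

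**AMS subject classifications.** 65N30, 65N55, 65F08

## 1. Introduction

The analysis of fast solvers for elliptic equations usually begins with an assumption on element shapes. For shape regular meshes, multilevel and auxiliary space methods have optimal or nearly optimal complexity even on unstructured grids; see, e.g., [27, 13]. Multigrid methods on surfaces were analyzed in [15, 3]. Li [18] obtained uniform surface preconditioners by transferring the problem through a bi-Lipschitz map to a fixed polyhedral surface, which carries a nested sequence of shape regular grids. A different approach approximates the stiffness matrix by a diagonally dominant matrix [2] and applies a graph Laplacian solver [25]. It needs no hierarchy, but the condition number bound in [2] depends on the worst element.

The main obstacle is a triangle with an angle close to $\pi$. Such elements arise when a mesh is deformed to follow an interface, cf. [23]. A flat triangle forces the value at its obtuse vertex to be close to an average of the other two values. When flat triangles form bands, these constraints act over long distances. The finite element method can still converge [14, 17], but the stiffness matrix need not be close to any diagonally dominant matrix (Remark 3.2). For such meshes, the best published bound we know that does not deteriorate with the angles is that of nested dissection [19, 12]. It is $O(N^{3/2})$, or $O(N^{\omega/2})$ with a matrix multiplication algorithm of exponent $\omega>2$.

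In this work we obtain the bound $N^{1+o(1)}\log(1/\varepsilon)$ when each vertex carries the largest angle of at most one degenerate triangle (Theorem 3.1). We keep the bi-Lipschitz reference surface of [18] and drop the grid hierarchy. We also assume bounded density and a polynomial lower bound on areas. The degenerate triangles may form bands and cycles of any length and direction.

The transfer operator is the resolvent of a Markov chain that moves from the obtuse vertex of a flat triangle to its other two vertices. We do not prove the uniform continuity that auxiliary space theory normally asks of such an operator. Instead, the maximum principle bounds its squared Frobenius norm by $O(N\log N)$. The auxiliary problem can then be solved by recursive sampling. Reducing its size by a factor $t$ costs about $\sqrt t$ iterations, while planarity makes each product with the sampled matrix about $\sqrt t$ times cheaper. The two factors cancel.

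The recursion is modeled on Laplacian solvers [25, 16], where the total stretch of a spanning tree plays the role of our Frobenius norm, and on multilevel sketched preconditioning [7]. In place of elimination on a tree, we compress Green's matrices of the chain using Fomin's total positivity theorem [11]. This step is analogous to the use of Monge matrices for planar shortest paths [10]. Compressibility for network matrices was observed numerically in [20].

The result does not cover arbitrary triangulations. In particular, we obtain no almost linear bound when many vertices carry two nearly straight angles, as in the Schwarz lantern.

Section 2 develops the abstract solver. Section 3 states the main theorem and constructs the auxiliary space, and Section 4 completes the proof by showing how to apply submatrices of the transfer operator. Section 5 treats the Crouzeix–Raviart (CR) element, and Section 6 contains concluding remarks.

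## 2. Abstract framework

Throughout, $N$ is a large size parameter. We count exact operations on real numbers, including comparisons, square roots and random samples. We write $\widetilde O(x)$ for $x\log^{O(1)}N$ and $O^*(x)$ for $xN^{o(1)}$. "With high probability" (w.h.p.) means with probability at least $1-N^{-C}$ for any prescribed constant $C$.

The Euclidean norm is $|\cdot|$, the Frobenius norm is $\|\cdot\|_F$, and $|v|_A^2=v^TAv$. A procedure applies a matrix $Z$ *with accuracy* $\delta$ if, given $y$, it returns $x$ with $|x-Zy|\le\delta|y|$. We say that $Z$ can be applied *accurately* within a given $O^*$ bound if that bound holds with $\delta=\exp(-\log^CN)$ for every fixed $C$.

### 2.1. Auxiliary space preconditioning

We recall the fictitious space lemma [22, 27].

**Lemma 2.1.** *Let $A$ and $\widetilde A$ be symmetric positive definite (SPD). Suppose that $|\Pi\xi|_A^2\le c_0|\xi|_{\widetilde A}^2$ for all $\xi$, and that every $v$ equals $\Pi\xi$ for some $\xi$ with $|\xi|_{\widetilde A}^2\le c_1|v|_A^2$. Then the spectrum of $\Pi\widetilde A^{-1}\Pi^TA$ lies in $[1/c_1,c_0]$.*

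The first hypothesis can be enforced by the choice of $\widetilde A$.

**Corollary 2.2.** *Let $A=G^TG$ be SPD. Suppose that every $v$ equals $\Pi\xi$ for some $\xi$ with $|\xi|^2\le c_1|v|_A^2$. For $\sigma\ge1$, set*
$$M=\sigma^{-1/2}G\Pi,\qquad B=\Pi(I+M^TM)^{-1}\Pi^T.$$
*Then the spectrum of $BA$ lies in $[1/(1+c_1),\sigma]$.*

*Proof.* Apply Lemma 2.1 with $|\xi|^2_{\widetilde A}=|\xi|^2+\sigma^{-1}|\Pi\xi|_A^2$. ∎

We use the preconditioned Chebyshev iteration with inexact products. Let $Z$ and $P$ be SPD, with norms and inverse norms $N^{O(1)}$. Suppose the spectrum of $P^{-1}Z$ lies in a known interval with endpoint ratio $\kappa\le N^{O(1)}$. For $\log(1/\delta)=\widetilde O(1)$, the iteration applies $Z^{-1}$ with accuracy $\delta$ in
$$O\big(\sqrt\kappa\,\log(N/\delta)\big)\ \text{steps, using products with $Z$ and $P^{-1}$ of accuracy }\delta N^{-O(1)}.\tag{2.1}$$
Indeed, a perturbation of the three-term recurrence is propagated by a Chebyshev polynomial of the second kind, evaluated at a self-adjoint contraction. Its $Z$-norm therefore grows at most linearly with the number of steps.

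### 2.2. Solving the auxiliary problem by sampling

The next theorem shows that $I+M^TM$ is easy to invert if $M$ has small Frobenius norm and its submatrices are cheap to apply.

**Theorem 2.3.** *Let $M$ have $\widetilde O(N)$ rows and columns, and let $\|M\|_F^2=\widetilde O(N)$. Assume:*

**(S)** *For every $m\ge1$ and every submatrix of $M$ with at most $m$ rows and $m$ columns, a setup of $O^*(N)$ operations allows this submatrix and its transpose to be applied accurately in $O^*(\sqrt{mN})$ operations.*

*Then, for each fixed $C$, w.h.p. $(I+M^TM)^{-1}$ can be applied with accuracy $N^{-C}$ in $O^*(N)$ operations, including setup.*

*Proof.* Let $\beta=\exp\sqrt{\log N}$, which we may assume is at least $4$. Let $\bar f=\widetilde O(N)$ be an upper bound for $\max(N,\|M\|_F^2)$. Let $d$ be the least integer with $(2/\beta)^d\bar f\le1$. Then $d=O(\sqrt{\log N})$, so
$$\beta=O^*(1),\qquad(\log N)^{O(d)}=O^*(1),\qquad\beta^d=O^*(N).\tag{2.2}$$
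We construct matrices $M_0=M,M_1,\dots,M_d$. Each is a submatrix of $M$ or $M^T$ with rescaled rows and columns. Put $f_i=\|M_i\|_F^2$.

*Construction.* Let $x_j^T$ be the rows of $M_i$. Products of $M_i$ with $O(\log N)$ Gaussian vectors give, w.h.p., numbers $s_j\ge N^{-3}$ with
$$|x_j|^2\le s_j\le4|x_j|^2+N^{-2}.$$
Keep row $j$ independently with probability $p_j=\min(1,C_0s_j\beta^{-1}\log N)$, where $C_0$ is a large constant, and multiply it by $p_j^{-1/2}$. Call the resulting matrix $R_i$, and set
$$M_{i+1}=\beta^{-1/2}R_i^T.$$
The accumulated scaling factors are at most $N^{O(d)}$. Hence (S) provides accurate products with every $M_i$ and $M_i^T$.

*Spectral bounds.* Let $y_j=(\beta I+M_i^TM_i)^{-1/2}x_j$. Then $\sum_jy_jy_j^T\le I$, and $|y_j|^2/p_j\le1/(C_0\log N)$ whenever $p_j<1$. The matrix Bernstein inequality [26] gives, w.h.p.,
$$\tfrac12(\beta I+M_i^TM_i)\le\beta I+R_i^TR_i\le\tfrac32(\beta I+M_i^TM_i).$$
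Define $Z_i=I+M_i^TM_i$ and $P_i=I+M_{i+1}M_{i+1}^T$. Then
$$\frac1{2\beta}Z_i\le P_i\le\frac32Z_i,\qquad P_i^{-1}=I-M_{i+1}Z_{i+1}^{-1}M_{i+1}^T.\tag{2.3}$$

*Sizes.* By scalar Chernoff bounds, w.h.p. $\|R_i\|_F^2\le2f_i+\beta$ and $R_i$ has $\widetilde O(f_i+1)$ rows. It follows that $f_i\le(2/\beta)^i\bar f+2$, and in particular $f_d\le3$. For $i\ge2$, the columns of $M_i$ were sampled at step $i-1$ and its rows at step $i-2$. By (2.2), both dimensions of $M_i$ are $O^*(N\beta^{-i})$ for all $0\le i\le d$. Thus (S) bounds the cost of a product with $M_i$ or $M_i^T$ by $O^*(N\beta^{-i/2})$. The whole construction costs $O^*(N)$.

*Iteration.* Apply $Z_d^{-1}$ by Chebyshev iteration without preconditioning. For $i<d$, apply $Z_i^{-1}$ by Chebyshev iteration with preconditioner $P_i$, evaluating $P_i^{-1}$ recursively by (2.3). By (2.1), accuracy $N^{-O(i+1)}$ suffices on level $i$. Each call therefore takes $O(\sqrt\beta\log^2N)$ steps. The total cost is
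$$\sum_{i=0}^d\big(O(\sqrt\beta\log^2N)\big)^{i+1}\,O^*(N\beta^{-i/2})=O^*(N),$$
again by (2.2). ∎

## 3. Laplace–Beltrami equation and linear nodal elements

### 3.1. Discretization and main result

Let $\mathcal M_h\subset\mathbb R^3$ be a closed polyhedral surface with a conforming triangulation $\mathcal T_h$. Let $\mathcal N_h$ be its set of $N$ vertices. We identify the space $V_h$ of continuous piecewise linear functions with $\mathbb R^{\mathcal N_h}$. For $c\in\{0,1\}$, define
$$v^TA_h^cw=(\nabla_{\mathcal M_h}v,\nabla_{\mathcal M_h}w)_{\mathcal M_h}+c\,(v,w)_{\mathcal M_h}.$$
The discretization of $-\Delta u+cu=f$ is
$$A_h^cu_h=f_h.\tag{3.1}$$
When $c=0$, the entries of $f_h$ are required to sum to zero.

We make the following assumptions, with fixed constants $L,\nu,a\ge1$.

- **A1.** There is an $L$-bi-Lipschitz homeomorphism $\Phi_h:\mathcal M_0\to\mathcal M_h$ from a fixed connected closed polyhedral surface. The points $\hat z=\Phi_h^{-1}(z)$, $z\in\mathcal N_h$, are given.
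- **A2.** (Bounded density.) For every $r>0$, each ball of radius $r$ meets at most $\nu$ triangles of diameter at least $r$.
- **A3.** Every $\tau\in\mathcal T_h$ has area $|\tau|\ge N^{-a}$.

The map $\Phi_h$ need not be piecewise affine, and the mesh need not respect the faces of $\mathcal M_0$. Under A1, every shape regular mesh satisfies A2, however it is graded. Letting $r\to0$ in A2 shows that vertex degrees are at most $\nu$. From now on, constants hidden in $\lesssim$ and in all asymptotic notation may depend on $\mathcal M_0,L,\nu,a$.

The *aspect ratio* of $\tau$ is $\sigma_\tau=\operatorname{diam}(\tau)^2/|\tau|$. Its *apex* is the vertex with the largest angle, with ties broken arbitrarily. For each vertex that is an apex, select one triangle of largest aspect ratio among those having this apex. Let $\mathcal T_h^*$ be the set of selected triangles, and put
$$\sigma=1+\frac1N\sum_{\tau\in\mathcal T_h\setminus\mathcal T_h^*}\sigma_\tau.\tag{3.2}$$

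**Theorem 3.1.** *Assume* A1–A3*, and let $c\in\{0,1\}$ and $0<\varepsilon\le1/2$. There is a randomized algorithm that, w.h.p., computes $\tilde u_h$ with*
$$|u_h-\tilde u_h|_{A_h^c}\le\varepsilon\,|u_h|_{A_h^c}$$
*in $\sigma^{1/2}N^{1+o(1)}\log(1/\varepsilon)$ operations, including setup.*

*In particular, suppose that for some fixed $\sigma_0$ no two triangles of aspect ratio greater than $\sigma_0$ have the same apex. Then the cost is $N^{1+o(1)}\log(1/\varepsilon)$.*

**Remark 3.2.** On a torus of revolution, take parallel circles whose spacings alternate between order $h$ and order $\delta h$. Here $Ch\le\delta\ll1$ with $C$ large. Put the same number of equally spaced vertices on each circle, at distance of order $h$, and shift consecutive circles by half a step. Triangulate between consecutive circles by zigzags. Half of the triangles have aspect ratio of order $1/\delta$, but their apexes are distinct. Thus A1–A3 hold and $\sigma\lesssim1$.

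Let $Y\le A_h^1$ be SPD and diagonally dominant. Its quadratic form can be written as
$$v^TYv=\sum_{\{x,y\}}|Y_{xy}|\,(v(x)\pm v(y))^2+\sum_xs_xv(x)^2,\qquad s_x\ge0.$$
Distinct vertices are at distance $\gtrsim h$. Testing with the constant function and the three coordinate functions therefore gives $\operatorname{tr}Y\lesssim h^{-2}\lesssim N$. On the other hand, $\operatorname{tr}A_h^1\gtrsim N/\delta$. Hence every diagonally dominant preconditioner has condition number $\gtrsim1/\delta$, which can be of order $\sqrt N$.

### 3.2. A partition of the reference surface

Cut the faces of $\mathcal M_0$ into triangles, and each triangle into three quadrilaterals. After a fixed piecewise affine change of $\mathcal M_0$, we may assume that it is glued from congruent squares and carries the path metric. The points $\hat z$ form a set of diameter at least $L^{-2}\operatorname{diam}\mathcal M_0$. After a fixed subdivision, we may therefore assume that no square contains all of them, even if $L$ is increased by an absolute factor. We then scale the squares to unit side.

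For $z\in\mathcal N_h$, let $\Omega_z\subset\mathcal M_0$ be the closed ball with center $\hat z$ and radius
$$\rho_z=L\max_{\tau\ni z}\operatorname{diam}\tau.$$
It contains the preimage of every triangle at $z$. By A3, the radii lie in $O(\log N)$ dyadic ranges. By A1, A2 and a covering argument, any ball of radius $R$ in $\mathcal M_0$ contains
$$\lesssim1+(R/r)^2\quad\text{points $\hat z$ with }r\le\rho_z<2r.\tag{3.3}$$

We define a forest $\mathcal Q$ of rectangular *cells*. Its roots are the squares. A cell is split by a line that is perpendicular to a longest side and meets the middle third of that side. All cells then have side ratio at most $3$, and a child has between $1/3$ and $2/3$ of its parent's area. We stop at a common depth $J=O(\log N)$ at which every cell has diameter at most $N^{-a-1}$.

Let $\mathcal N_Q$ be the set of vertices with $\hat z\in Q$. Ties are resolved so that these sets form nested partitions of $\mathcal N_h$, and cells with $\mathcal N_Q=\emptyset$ are discarded. Define
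$$U_Q^\circ=\{z\in\mathcal N_Q:\Omega_z\subset\operatorname{int}Q\},\qquad b_Q=\#(\mathcal N_Q\setminus U_Q^\circ).$$
By A3, $U^\circ_Q$ is empty if $Q$ is a leaf. The next lemma uses the averaging argument for geometric separators, cf. [21].

**Lemma 3.3.** *In $\widetilde O(N)$ operations one can, w.h.p., compose $\Phi_h$ with a uniformly bi-Lipschitz self-map of $\mathcal M_0$ and choose the splitting lines so that*
$$\sum_{Q\in\mathcal Q}b_Q^2=\widetilde O(N).\tag{3.4}$$

*Proof.* We first treat the roots. Each edge of a square is a diagonal of a diamond whose other two vertices are the centers of the adjacent squares. These diamonds tile $\mathcal M_0$. For $s\in[0,1/4]$, let $\theta_s$ fix the boundaries of the diamonds and move each edge midpoint a distance $s$ perpendicular to its edge. Extend $\theta_s$ affinely to the four triangles of each diamond. These maps are bi-Lipschitz with an absolute constant.

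Let $d_z$ be the distance from $\hat z$ to the corners of the squares. For uniformly random $s$, a ball of radius $O(\rho_z)$ about $\hat z$ meets the $\theta_s$-image of the edges with probability $\lesssim\min(1,\rho_z/d_z)$. Summing (3.3) over dyadic ranges of $\rho_z$ and $d_z$ gives
$$\sum_z\min(1,\rho_z/d_z)^2\lesssim\log^2N.$$
After replacing $\Phi_h$ by $\Phi_h\circ\theta_s$, the expected sum of $b_Q$ over the roots is therefore $\lesssim\sqrt N\log N$. We keep the best of $O(\log N)$ independent choices of $s$.

Next let $Q$ have longest side $\ell$. By (3.3), $\sum_{z\in U_Q^\circ}\rho_z^2\lesssim\ell^2\log N$. The average number of balls $\Omega_z$, $z\in U_Q^\circ$, met by an admissible splitting line is thus
$$\lesssim\ell^{-1}\sum_{z\in U^\circ_Q}\rho_z\lesssim(\#\mathcal N_Q\,\log N)^{1/2}.$$
We find a line meeting the fewest balls by sorting.

For a root $P$, put $c_P=b_P$. For any other cell $P$, let $c_P$ count the vertices of $\mathcal N_P\setminus U_P^\circ$ that belong to the set $U^\circ$ of its parent. The bounds above give $\sum_Pc_P^2=\widetilde O(N)$.

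Each vertex counted by $b_Q$ is counted by $c_P$ for exactly one cell $P\supseteq Q$. Write $b_Q=\sum_{P\supseteq Q}c_{P,Q}$ accordingly. On any fixed level we have $\sum_Qc_{P,Q}\le c_P$, and hence
$$\sum_{Q\text{ on this level}}b_Q^2\le(J+1)\sum_P\sum_Qc_{P,Q}^2\le(J+1)\sum_Pc_P^2.$$
Summing over the levels proves (3.4). ∎

### 3.3. The transfer operator

Let $\tau$ have apex $z$ and longest edge $xy$. The altitude from $z$ meets this edge at $(1-t)x+ty$ for some $t\in(0,1)$. Define
$$g_\tau(v)=\tfrac12\sigma_\tau^{1/2}\big(v(z)-(1-t)v(x)-tv(y)\big).$$
Splitting the gradient into its components normal and parallel to $xy$ gives
$$\|\nabla_{\mathcal M_h}v\|_\tau^2+\|v\|_\tau^2=g_\tau(v)^2+\sigma_\tau^{-1}(v(x)-v(y))^2+\frac{|\tau|}3\sum_{e\subset\partial\tau}v(m_e)^2,\tag{3.5}$$
where $m_e$ is the midpoint of the edge $e$. Thus $A_h^1=G^TG$, where $G$ has five rows for each triangle. The row $g_\tau$ has $\ell^1$ norm $\sigma_\tau^{1/2}$, and the other rows have $\ell^1$ norm $\lesssim1$.

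Let $D$ be the $N\times N$ matrix whose row $z$ is $g_\tau$ if $z$ is the apex of $\tau\in\mathcal T_h^*$, and is zero otherwise. Set
$$F=I+D,\qquad H=F^{-1}.$$
The matrix $F$ has nonpositive off-diagonal entries, supported on mesh edges, and $F\mathbf 1=\mathbf 1$. Its entries are at most $N^{O(1)}$ in absolute value. Consequently,
$$H\ge0\ \text{entrywise},\qquad H\mathbf 1=\mathbf 1,\qquad DH=I-H.\tag{3.6}$$

Let $\Psi$ be the matrix whose columns are the indicator vectors of the sets $\mathcal N_Q$, $Q\in\mathcal Q$, together with the $N$ unit vectors. It has $\widetilde O(N)$ columns, and each of its rows contains $J+2$ ones. The transfer operator is
$$\Pi=H\Psi.$$

**Theorem 3.4.** *Assume* A1–A3*. Every $v\in V_h$ equals $\Pi\xi$ for some $\xi$ with*
$$|\xi|^2\lesssim\log N\,|v|_{A_h^1}^2.\tag{3.7}$$
*Moreover,*
$$\|G\Pi\|_F^2\lesssim\sigma N\log N.\tag{3.8}$$

*Proof.* Let $\hat v=v\circ\Phi_h$, and let $\bar v_Q$ be its mean over $Q$. Put $\xi_Q=\bar v_Q$ for a root, and $\xi_Q=\bar v_Q-\bar v_P$ for a cell with parent $P$. For a vertex $z$ in the leaf $Q$, put
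$$\xi_z=v(z)-\bar v_Q+(Dv)(z).$$
The sum telescopes, so $\Psi\xi=Fv$ and $\Pi\xi=v$.

The Poincaré inequality on rectangles gives $|\bar v_Q-\bar v_P|^2\lesssim\|\nabla\hat v\|_P^2$. Hence, by A1,
$$\sum_Q\xi_Q^2\lesssim(J+1)|v|^2_{A_h^1}.$$
By A3, $|\nabla\hat v|\lesssim N^{a/2}|v|_{A_h^1}$ almost everywhere. On a leaf, therefore, $|v(z)-\bar v_Q|\lesssim N^{-1}|v|_{A_h^1}$. Finally, $|Dv|\le|v|_{A_h^1}$ by (3.5). These three bounds prove (3.7).

For any row vector $y$, the triangle inequality gives $|y\Psi|^2\le(J+2)\|y\|_1^2$. Thus
$$\|G\Pi\|_F^2\le(J+2)\sum_g\|gH\|_1^2,$$
where $g$ runs over the rows of $G$. If $g=g_\tau$ with $\tau\in\mathcal T_h^*$, then $gH$ is a row of $DH=I-H$. So $\|gH\|_1\le2$, however large $\sigma_\tau$ is. For every other row, (3.6) gives $\|gH\|_1\le\|g\|_1$. Since $\#\mathcal T_h\lesssim N$, the sum is $\lesssim\sigma N$ by (3.2). ∎

## 4. Fast application of submatrices

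It remains to verify condition (S) for $G\Pi$. We do this by eliminating the interior of every cell on which the selected rows and columns require no detail.

### 4.1. Totally nonnegative matrices

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We use two known results.

1. Every square TN matrix $T$ of order $n$ is the path matrix of a finite acyclic directed network in a disk, with nonnegative edge weights [4]. The sources and sinks lie on the boundary in the cyclic order $s_1,\dots,s_n,t_n,\dots,t_1$. The entry $T_{ij}$ is the total weight of the paths from $s_i$ to $t_j$. By Lindström's lemma, each minor is the total weight of the corresponding families of vertex-disjoint paths; see [11, Corollary 3.2].

2. Consider a directed network with nonnegative weights, possibly with cycles. Suppose that every walk from $a_i$ to $b_j$ meets every walk from $a_{i'}$ to $b_{j'}$ whenever $i<i'$ and $j'<j$. Then the matrix of total weights of walks from the $a_i$ to the $b_j$ is TN, provided the sums converge [11, Theorem 6.4].

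The proof of the next lemma uses two-colored path families, as in [24].

**Lemma 4.1.** *Let $T=\begin{pmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{pmatrix}$ be TN, with $r\times r$ blocks. Then*
$$\det T_{12}\,\det T_{21}\le2^{-r^2/2}\operatorname{per}T,$$
*where $\operatorname{per}$ denotes the permanent.*

*Proof.* Represent $T$ by a network. By adding pendant edges, we may assume that sources have no incoming edges and sinks have no outgoing edges. The left side is the total weight of pairs consisting of $r$ disjoint red paths $s_i\to t_{r+i}$ and $r$ disjoint blue paths $s_{r+i}\to t_i$. The weight of a pair depends only on its edge multiset $\mathcal E$. Denote this weight by $w(\mathcal E)$.

Fix such an $\mathcal E$. Call a vertex a *fork* if two distinct edges of $\mathcal E$ leave it, and a *merge* if two distinct edges enter it. Let $f$ be the number of forks. Process the vertices in topological order, choosing at each fork which arriving path takes which edge. This gives $2^f$ distinct families that connect the sources bijectively to the sinks and have edge multiset $\mathcal E$. Therefore
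$$\sum_{\mathcal E}2^{f(\mathcal E)}w(\mathcal E)\le\operatorname{per}T.$$
It suffices to show that at most $2^{f-r^2/2}$ red–blue pairs have edge multiset $\mathcal E$.

Double edges carry both colors. The single edges form *strands*, each running from a source or fork to a sink or merge through vertices that are visited once. Link two strands if they leave the same fork, and also if they enter the same merge. Linked strands have opposite colors, and the links arrange the strands into paths and cycles. The colors on a path are fixed by a source or sink at its end. Each cycle has at most two colorings.

A cycle with exactly one fork consists of two strands that leave this fork and enter the same merge. By planarity, every red path meets every blue path. Their last common vertex is a fork, and it does not lie on a cycle with exactly one fork. This gives $r^2$ distinct forks, each lying on no cycle or on a cycle with at least two forks. There are thus at most $f-r^2/2$ cycles, as required. ∎

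**Lemma 4.2.** *Let $T$ be TN, with entries in $[0,1]$ and at most $k$ rows and columns. Suppose that $\widetilde T$ is given and $\|T-\widetilde T\|_2\le\delta\le1/2$. In $O(k^2\log^3(k/\delta))$ operations one can compute a representation of a matrix $\widehat T$ with $|T_{ij}-\widehat T_{ij}|\le5\delta$. Products with $\widehat T$ and $\widehat T^T$ take $O(k\log^3(k/\delta))$ operations.*

*Proof.* Pad with zeros so that $T$ is square and $k$ is a power of two. Let $T_1,T_2$ be blocks of $T$, with $T_1$ strictly above and to the right of $T_2$. Write $\mu_r$ for the $r$th singular value.

By Cauchy–Binet, $\mu_r(T_i)^r$ is at most $k^r$ times the largest $r\times r$ minor of $T_i$. By Lemma 4.1, the product of the two largest minors is at most $2^{-r^2/2}(2r)!$. Since $\mu_r=0$ for $r>k$, we obtain
$$\min\{\mu_r(T_1),\mu_r(T_2)\}\le2k^2\,2^{-r/4}.$$
Choose $r=O(\log(k/\delta))$ so that the right side is at most $\delta$. Call a block *heavy* if $\mu_r>\delta$. In a partition of $T$ into $m\times m$ equal blocks, each antidiagonal contains at most one heavy block. Hence there are fewer than $2m$ heavy blocks.

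Let $q=\lceil\log_2(k/\delta)\rceil$ and $R=qr$. Starting with the whole matrix, process a block of $\widetilde T$ as follows. Perform up to $R$ steps of Gram–Schmidt with column pivoting. If all residual columns have norm at most $4\delta$, store the resulting low-rank factors. Otherwise split the block into four and process each part.

Every block that is not heavy is accepted. Indeed, the pivot norms $\gamma_1\ge\dots\ge\gamma_R$ have product at most that of the $R$ largest singular values of the block of $\widetilde T$, cf. [8]. Thus
$$\gamma_R^R\le(2k)^r(2\delta)^{R-r},\qquad\text{so}\qquad\gamma_R\le2\delta(k/\delta)^{1/q}\le4\delta.$$
Consequently only $O(m)$ blocks of side $k/m$ are processed. Each of the $1+\log_2k$ levels costs $O(k^2R)$ operations and stores $O(kR)$ numbers. ∎

### 4.2. Green's matrices on cells

The set $U_Q^\circ$ may have holes, which we now fill. Consider the subcomplex of $\mathcal M_h$ spanned by the vertices outside $U_Q^\circ$. It contains the connected set $\Phi_h(\mathcal M_0\setminus\operatorname{int}Q)$. Let $\mathcal W_Q$ be the component containing this set. Define
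$$U_Q=\mathcal N_h\setminus\mathcal W_Q,\qquad X_Q=\{x\in U_Q:x\text{ has a neighbor outside }U_Q\},$$
and let
$$K_Q=\big((F_{U_QU_Q})^{-1}\big)_{X_QX_Q}.$$

Clearly $U_Q^\circ\subset U_Q$, and $U_Q=\emptyset$ for a leaf. If $Q'$ is a child of $Q$, then $\mathcal W_Q\subset\mathcal W_{Q'}$, so $U_{Q'}\subset U_Q$.

A triangle with a vertex in $U_Q$ either has a vertex in $U_Q^\circ$ or lies in a component other than $\mathcal W_Q$. In both cases it lies in $\Phi_h(\operatorname{int}Q)$. It follows that $U_Q$ and all its neighbors belong to $\mathcal N_Q$, and hence $\#X_Q\le\nu b_Q$. It also follows that no edge joins the sets $U_Q$ of two cells with disjoint interiors.

Some vertex lies outside $\mathcal N_Q$, and all such vertices belong to $\mathcal W_Q$. We can therefore find $U_Q$ and $X_Q$ in $O(\#\mathcal N_Q)$ operations, by a graph search in $\mathcal N_Q\setminus U_Q^\circ$ that starts from the vertices with a neighbor outside $\mathcal N_Q$.

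**Lemma 4.3.** *Let $\log(1/\delta)=\widetilde O(1)$. Given an approximation of $K_Q$ with error at most $\delta\le1/2$ in the spectral norm, one can compute an approximation $\widehat K_Q$ with entrywise error at most $5\delta$ in $\widetilde O(b_Q^2+\#\mathcal N_Q)$ operations. Products with $\widehat K_Q$ and $\widehat K_Q^T$ take $\widetilde O(b_Q)$ operations.*

*Proof.* The matrix $K_Q$ is block diagonal over the components of the graph induced on $U_Q$, so it suffices to treat one component. Through $\Phi_h^{-1}$, this component is a plane graph in $\operatorname{int}Q$. The connected set $\mathcal W_Q$ lies in its outer face. Hence all its vertices in $X_Q$ lie on the outer face. Order them by first appearance along the boundary walk of that face.

Write $F_{U_QU_Q}=\Delta(I-P)$, where $\Delta$ is its diagonal. The matrix $P$ is nonnegative, is supported on edges, and has row sums less than one. Thus
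$$(F_{U_QU_Q})^{-1}=\sum_{j\ge0}P^j\Delta^{-1}$$
is a walk matrix with positively scaled columns. Its entries lie in $[0,1]$, since $F_{U_QU_Q}\mathbf 1\ge\mathbf 1$.

Two walks whose endpoints interlace on the outer face must meet. By Fomin's theorem, a block of $K_Q$ indexed by two disjoint intervals is therefore TN once its columns are reversed. Bisect the ordering recursively, apply Lemma 4.2 to the off-diagonal blocks on each level, and store the diagonal entries directly. ∎

### 4.3. Reduced systems

We need the following results of Cohen et al. [5, 6]. They concern matrices $Z$ of order $n\le N$ with $e$ nonzero entries and $\|Z\|_2+\|Z^{-1}\|_2\le N^{O(1)}$. Both algorithms are randomized and succeed w.h.p.

- **(D1)** If $Z$ is row or column diagonally dominant, then $Z^{-1}$ can be applied accurately in $O^*(e)$ operations.
- **(D2)** Suppose that $Z$ has nonpositive off-diagonal entries and positive row and column sums, and that its nonzero entries have magnitude at least $N^{-O(1)}$. Put $Z_s=(Z+Z^T)/2$. In $O^*(e)$ operations one can compute a row and column diagonally dominant matrix $Y$ with $O^*(n)$ nonzero entries and
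$$\|Z_s^{-1/2}(Y-Z)Z_s^{-1/2}\|_2\le1/4.$$

Statement (D2) is the Eulerian sparsification theorem of [6]. One borders $Z$ with a row and a column to make all row and column sums zero, sparsifies, and deletes the border. Each call to (D1) can be checked by its residual and repeated if necessary.

Let $\mathcal P$ be a nonempty family of cells with disjoint interiors. Let $W$ be a vertex set with
$$\bigcup_{Q\in\mathcal P}U_Q\subset W\subset\bigcup_{Q\in\mathcal P}\mathcal N_Q,$$
and put $\Sigma=W\setminus\bigcup_{Q\in\mathcal P}U_Q$. The Schur complement of $F_{WW}$ onto $\Sigma$ is
$$S=F_{\Sigma\Sigma}-\sum_{Q\in\mathcal P}F_{\Sigma X_Q}K_QF_{X_Q\Sigma},\qquad\#\Sigma\le\sum_{Q\in\mathcal P}b_Q.\tag{4.1}$$

Before solving such systems, we use (D1) once to find a vector $\pi$ with $\frac12\le(F^T\pi)_z\le\frac32$ for all $z$. By (3.6) and $H_{zz}\ge1/F_{zz}$, its entries lie between $N^{-O(1)}$ and $2N$.

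**Lemma 4.4.** *Suppose that the matrices $\widehat K_Q$, $Q\in\mathcal P$, are available with entrywise error $\delta$. Assume that $\log(1/\delta)=\widetilde O(1)$ and $\delta\le N^{-C}$ for a sufficiently large constant $C$. After a setup of $O^*(\sum_{Q\in\mathcal P}(1+b_Q^2))$ operations, $S^{-1}$ and $S^{-T}$ can be applied with accuracy $N^{O(1)}\delta$ in $O^*(\sum_{Q\in\mathcal P}(1+b_Q))$ operations, w.h.p.*

*Proof.* The matrix $\operatorname{diag}(\pi)F$ has nonpositive off-diagonal entries, row sums $\pi_z$, and column sums at least $1/2$. Passing to principal submatrices and Schur complements preserves this sign pattern and does not decrease these sums. Hence $Z=\operatorname{diag}(\pi_\Sigma)S$ has the same sign pattern and lower bounds on its sums. In particular, $Z_s\ge I/4$.

Assemble an approximation of $Z$ from (4.1). Discard its off-diagonal entries that exceed $-N^{-C'}$, where $C'$ is a large constant. The result satisfies the hypotheses of (D2), and its distance from $Z$ is at most a prescribed inverse power of $N$. Thus (D2) gives a sparse matrix $Y$ with
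$$\|Z_s^{-1/2}(Y-Z)Z_s^{-1/2}\|_2\le1/3.$$
The symmetric part of $Y$ is then at least $\frac23Z_s$, so $\|Z_s^{1/2}Y^{-1}Z_s^{1/2}\|_2\le\frac32$. It follows that $I-Y^{-1}Z$ contracts the $Z_s$-norm by a factor $1/2$.

Perform $O(\log(N/\delta))$ Richardson steps with preconditioner $Y$. Use (D1) for $Y^{-1}$, and use (4.1) with the compressed matrices for products with $Z$. Each step introduces an error $N^{O(1)}\delta$, and these errors sum geometrically. The same argument applies to the transpose. ∎

**Theorem 4.5.** *Assume* A1–A3*. Then, w.h.p., $G\Pi$ satisfies condition* (S) *of Theorem 2.3.*

*Proof.* We first compute all the matrices $\widehat K_Q$, from the leaves upward. For a leaf there is nothing to do. For another cell $Q$, take $W=U_Q$ and let $\mathcal P$ be the set of its children. Then
$$X_Q\subset\Sigma\cup\bigcup_{Q'\in\mathcal P}X_{Q'}.$$
Consider a system in $F_{WW}$ whose right side is supported on the latter set. Block elimination gives the solution on that set using one solve with $S$ and $O(1)$ products with the matrices $K_{Q'}$.

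Thus $\#X_Q$ solves, followed by Lemma 4.3, give $\widehat K_Q$. The cost is
$$O^*\Big(\#\mathcal N_Q+b_Q^2+\sum_{Q'\in\mathcal P}b_{Q'}^2\Big),$$
which sums to $O^*(N)$ by (3.4). The error bound grows by a factor $N^{O(1)}$ on each level, and we use the current bound as the tolerance in Lemma 4.3. To obtain final accuracy $\delta$, it suffices to start with tolerance $\delta N^{-O(J)}$. The logarithm of its reciprocal is still $\widetilde O(1)$.

Now select at most $m$ rows and $m$ columns of $G\Pi=GH\Psi$. We may assume that $m=\widetilde O(N)$. Mark the vertices of the triangles belonging to selected rows, and the vertices whose unit vectors are selected columns. Mark the leaves containing these vertices, and the cells whose indicator vectors are selected columns.

Let $\mathcal A$ be the set of strict ancestors of marked cells. Let $\mathcal P$ consist of the cells outside $\mathcal A$ that are roots or have their parent in $\mathcal A$. Then $\#\mathcal A+\#\mathcal P\lesssim mJ$, and the sets $\mathcal N_Q$, $Q\in\mathcal P$, partition $\mathcal N_h$. By Cauchy–Schwarz and (3.4),
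$$\sum_{Q\in\mathcal P}(1+b_Q)=\widetilde O(\sqrt{mN}).\tag{4.2}$$
Take $W=\mathcal N_h$ in (4.1). The setup in Lemma 4.4 costs $O^*(N)$. Every marked vertex belongs to $\Sigma$, because its leaf belongs to $\mathcal P$ and has empty $U_Q$.

Let $\xi$ be supported on the selected columns, and put $\varphi=\Psi\xi$. Every marked cell belongs to $\mathcal A\cup\mathcal P$. Hence $\varphi$ equals a constant $\varphi_Q$ on each $U_Q$, $Q\in\mathcal P$. One pass down $\mathcal A\cup\mathcal P$ gives these constants and the restriction $\varphi_\Sigma$.

Since $F\mathbf 1=\mathbf 1$, the vector $v=H\varphi$ satisfies
$$v_{U_Q}=\varphi_Q\mathbf 1-(F_{U_QU_Q})^{-1}F_{U_Q\Sigma}(v_\Sigma-\varphi_Q\mathbf 1).$$
Substitution into the equations indexed by $\Sigma$ yields
$$Sv_\Sigma=\varphi_\Sigma-\sum_{Q\in\mathcal P}\varphi_Q\,F_{\Sigma X_Q}\big(\mathbf 1+K_QF_{X_Q\Sigma}\mathbf 1\big).\tag{4.3}$$
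The selected entries of $Gv$ depend only on $v_\Sigma$.

The submatrix is therefore a product of three maps: the map from $\xi$ to the right side of (4.3), the matrix $S^{-1}$, and a matrix with $O(m)$ nonzero entries. Each has norm $N^{O(1)}$. By (4.2) and Lemma 4.4, each map and its transpose can be applied accurately in $O^*(\sqrt{mN})$ operations. ∎

### 4.4. Proof of Theorem 3.1

Let $c=1$ and $M=\sigma^{-1/2}G\Pi$. By (3.7) and Corollary 2.2, the matrix $BA_h^1$ has condition number $\lesssim\sigma\log N$. By (3.8) and Theorem 4.5, Theorem 2.3 applies to $M$. Products with $\Pi$ and $\Pi^T$ cost $O^*(N)$ by (D1). Hence $B$ can be applied with any fixed inverse polynomial accuracy in $O^*(N)$ operations.

By A3, $A_h^1$ and its inverse have norms $N^{O(1)}$. By (2.1), $\widetilde O(\sqrt\sigma)$ Chebyshev steps therefore halve the error in the energy norm. Restarting on the residual $O(\log(1/\varepsilon))$ times proves the assertion for $c=1$.

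For $c=0$ we precondition by the definite problem, as in [18], using the iteration
$$u\leftarrow u+(A_h^1)^{-1}(f_h-A_h^0u).$$
It contracts $|\cdot|_{A_h^0}$ by the factor $(1+\lambda_1)^{-1}$, where $\lambda_1$ is the smallest positive eigenvalue of the discrete Laplace–Beltrami operator. By A1 and the Poincaré inequality on $\mathcal M_0$, we have $\lambda_1\gtrsim1$. Moreover,
$$|(A_h^1)^{-1}A_h^0v|_{A_h^1}\le|v|_{A_h^0}\qquad\text{for all }v\in V_h.$$
The iteration thus remains a uniform contraction when each inner system is solved to a small fixed relative error. This completes the proof. ∎

## 5. Nonconforming method

Let $\mathcal V_h$ be the CR space of piecewise linear functions that are continuous at edge midpoints, and let $\nabla_h$ be the broken surface gradient. Given a functional $f$ with $\langle f,1\rangle=0$, the CR method seeks $u_h^{\rm CR}\in\mathcal V_h$ such that
$$(\nabla_hu_h^{\rm CR},\nabla_hv)_{\mathcal M_h}=\langle f,v\rangle\qquad\text{for all }v\in\mathcal V_h.\tag{5.1}$$
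The reduction to nodal elements in [18] uses shape regularity. We use instead the discrete Helmholtz decomposition of Arnold and Falk [1], which is exact on every triangulation.

**Theorem 5.1.** *Assume* A1–A3*, and let $0<\varepsilon\le1/2$. With high probability, (5.1) can be solved to relative error $\varepsilon$ in the seminorm $\|\nabla_h\cdot\|$ in $\sigma^{1/2}N^{1+o(1)}\log(1/\varepsilon)$ operations.*

*Proof.* Orient $\mathcal M_h$, and let $\nabla_h^\perp$ be the broken gradient rotated by a right angle. A piecewise constant tangent field $p$ is determined by its integrals $p_{\tau,e}$ along the oriented edges of each triangle. These numbers are arbitrary, subject to $\sum_{e\subset\partial\tau}p_{\tau,e}=0$. For a suitable sense of rotation, Stokes' theorem gives
$$(p,\nabla_h^\perp v)_{\mathcal M_h}=\sum_e(p_{\tau_e^+,e}+p_{\tau_e^-,e})\,v(m_e),\tag{5.2}$$
where $\tau_e^\pm$ are the two triangles sharing $e$.

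By (5.2), finding $p$ with $(p,\nabla_h^\perp v)_{\mathcal M_h}=\langle f,v\rangle$ for all $v$ is a flow problem on the triangle–edge incidence graph. Its demands sum to zero, so it can be solved on a spanning tree in $O(N)$ operations. Then
$$\nabla_h^\perp u_h^{\rm CR}=p-P_0p,$$
where $P_0$ is the $L^2$ projection onto the orthogonal complement of $\nabla_h^\perp\mathcal V_h$ in the piecewise constant tangent fields.

Again by (5.2), this complement is the space of closed simplicial 1-cochains. If $g$ is the genus, it is spanned by $\nabla_{\mathcal M_h}V_h$ and $2g$ cocycles $q_1,\dots,q_{2g}$. A tree–cotree decomposition [9] gives such cocycles in $O(N)$ operations, with values in $\{0,\pm1\}$ and dual to $2g$ edge cycles.

Project $p,q_1,\dots,q_{2g}$ onto $\nabla_{\mathcal M_h}V_h$ by solving $2g+1$ systems in $A_h^0$. A Gram system of order $2g$ then gives $P_0p$. Any field $\sum_i\alpha_iq_i-\nabla_{\mathcal M_h}w$ has circulation $\alpha_i$ on the $i$th cycle. By A3, its norm is at least $N^{-O(1)}|\alpha|$, so the inverse Gram matrix has norm $N^{O(1)}$.

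Finally, recover $u_h^{\rm CR}$ by integrating its gradient along a spanning tree of edge midpoints. Every step amplifies errors by at most $N^{O(1)}$. It therefore suffices to apply Theorem 3.1 with tolerance $\varepsilon N^{-O(1)}$. ∎

## 6. Concluding remarks

Under A1–A3, one triangle at each apex can be left out of the mesh quality measure that governs the cost of solving the discrete Laplace–Beltrami equation. The selected triangles enter the proof only through a matrix $D$ that is supported on mesh edges and has zero row sums, nonpositive off-diagonal entries, and polynomially bounded norm. The result is a complexity bound in exact arithmetic. The hidden factors are large, and we make no claim about practical performance.

The restriction to one degenerate triangle per apex comes from the identity $DH=I-H$, which controls one row of $G$ at each vertex. Whether an almost linear bound holds for all triangulations satisfying A1 and A3 remains open.
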